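\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\srarq}{\mbox{SR-ARQ}}
\newcommand{\srfec}{\mbox{SR-FEC}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Buffer and Delay Scaling Laws for Selective Repeat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the scaling laws of Ghaderi and Towsley for selective repeat with a large window $W$, a saturated source, independent losses at a fixed rate, and reliable feedback. With ARQ, or with ideal FEC over blocks of bounded size, the mean re-sequencing buffer and delay are $\Theta(W\log W)$ and $\Theta(\log W)$. With blocks of size $\Theta(W)$, each keeping its share of the window until it is decoded, they are $\Theta(W)$ and $\Theta(1)$. We derive all of these laws from two short lemmas and Little's law, without extreme value theory or a separate analysis of each protocol. The throughputs are equal if the sender stops a block as soon as it is decodable. When feedback takes a full round trip, a simple variant retains the FEC gain at asymptotically equal throughput. Some condition on scheduling is necessary: we show that the gain disappears if the original FEC pseudocode is followed literally.
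\end{abstract}

\section{Introduction}

A selective repeat receiver accepts packets in any order but hands them to the application in sequence. One missing packet can therefore hold up many others. In a high-speed network the window $W$ is large, and it is important to know how the resulting \emph{re-sequencing delay} and \emph{buffer occupancy} grow with it.

Ghaderi and Towsley~\cite{gt} studied this question for a saturated sender, independent losses and reliable feedback. They compared a retransmission protocol, \srarq, with a protocol, \srfec, that applies an ideal rateless code to blocks of $B$ packets. Their main result (Theorems~3, 5 and~8 of~\cite{gt}) is that the mean buffer occupancy is $\Theta(W\log W)$ for \srarq\ and for \srfec\ with $B\in\Theta(1)$, but only $\Theta(W)$ for \srfec\ with $B\in\Theta(W)$, at the same throughput. The corresponding delays are $\Theta(\log W)$ and $\Theta(1)$.

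The original proof treats the three cases in turn. For the first two it passes to exponential and Erlang variables, verifies the von Mises condition, finds the normalizing constants of a Gumbel limit, and examines best-case and worst-case evolutions of the buffer. For the third it uses the strong law and dominated convergence.

We follow a single block instead of the buffer. A new block has to wait for exactly those $W/B$ blocks, itself included, that are in the window when it enters. Whatever has happened before, each of them needs at least one and at most $B$ more packets. This places the delay between two maxima of independent variables, each of which can be estimated in a line. No limiting distribution or stationary probability has to be computed, and ARQ is just the case $B=1$.

The paper makes the following contributions under the assumptions above.
\begin{itemize}
\item We give one elementary proof of all three scaling laws, with upper and lower bounds (Theorem~\ref{t:main}). It applies when every block keeps its $B$ window positions until it is decoded. This covers our formalizations of both the model analyzed in~\cite{gt} and the verbal description of \srfec\ given there.
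\item Exact equality of the throughputs rests on an idealization: no packet is sent for a block that is already decodable. We remove it, at a vanishing relative cost in throughput, for a variant of \srfec\ with $B\in\Theta(W)$ (Theorem~\ref{t:frame}).
\item The pseudocode in~\cite[Algorithm~2]{gt} schedules packets differently. We show that the $\Theta(W)$ law is false for that schedule (Theorem~\ref{t:code}).
\end{itemize}

Section~\ref{s:protocols} defines the protocols. Sections~\ref{s:finite} and~\ref{s:asymptotic} contain the whole proof of the scaling laws. Section~\ref{s:ext} gives the further results, Section~\ref{s:related} discusses earlier work, and Section~\ref{s:conc} concludes.

\section{Reliable Data Transfer Protocols}
\label{s:protocols}

The sender transmits one packet per slot, and a round trip lasts $W$ slots. Slot $t$ has \emph{window position} $t \bmod W$. As in~\cite{gt}, there is no limit on the range of outstanding sequence numbers.

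\subsection{Selective Repeat with ARQ}
The fate of the packet sent in slot $t$ is known to the sender by slot $t+W$. In that slot, \srarq\ repeats the packet if it was lost and otherwise sends the next new packet. Each window position thus serves one packet until that packet gets through.

\subsection{Selective Repeat with FEC}
The data are cut into consecutive blocks of $B$ packets, where $W=MB$. The code is ideal: a block is \emph{decoded} once any $B$ of its coded packets have arrived. It is \emph{delivered} once it and all earlier blocks are decoded.

Divide the window positions, in any fixed way, into $M$ \emph{lanes} of $B$ positions each, and call the slots of a lane its \emph{turns}. Each lane holds one undecoded block. At the moment this block is decoded, the next block of the source is \emph{admitted} to the lane. The following $d$ turns of the lane are wasted, where $0\le d<B$ is a parameter. After that, every turn carries a coded packet of the new block until it is decoded. Three choices are of interest.
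\begin{enumerate}
\item $B=1$ and $d=0$. This is \srarq.
\item $B>1$ and $d=0$. This formalizes the model analyzed in~\cite[Sections~III and~IV]{gt}: the window holds $M$ blocks, each block takes a negative binomial number of transmissions, and every received packet is useful.
\item $B>1$ and $d=B-1$. This is the verbal description in~\cite[Section~II-B]{gt}, as we read it. Each ACK or time-out triggers another packet of the same block until that block has $B$ ACKs. If the block is decoded in slot $t$, the sender switches in slot $t+W$. The lane has $B-1$ turns in between, and the receiver discards what they carry.
\end{enumerate}

\section{Finite Window Analysis}
\label{s:finite}

\subsection{Assumptions}
The source is never empty, buffers are unlimited, and feedback is never lost. Each slot is independently a loss with probability $p\in(0,1)$ and a success with probability $q=1-p$. The round-trip time is constant and serves as the unit of time, so the capacity is $C=W$. We absorb the constant one-way delay into the receiver's clock, so that a packet arrives at the end of its slot.

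\subsection{Performance Metrics}
Let $D$ be the time from the arrival of a useful packet to the delivery of its block, and let $Q$ be the number of such packets waiting at the receiver. Means refer to the steady state. This exists because the lane states (wasted turns left, or packets received), sampled once per round trip, form a finite irreducible aperiodic Markov chain, and the delays in a block are determined by the lane states at its admission and the later losses.

The blocks of a lane use IID numbers of turns with mean $d+B/q$. The throughput is therefore
\begin{equation}
\label{e:rho}
\rho=\frac{BC}{d+B/q}=\frac{qC}{1+qd/B},
\qquad\text{so that}\qquad \frac{qW}{2}\le\rho\le qW .
\end{equation}
Little's law~\cite{stidham} states that if the long-run arrival rate and mean sojourn time of a system exist and are finite, then their product is the time-average number in the system. Here it reads
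\begin{equation}
\label{e:little}
\E{Q}=\rho\,\E{D}.
\end{equation}
It remains to estimate $\E{D}$.

\subsection{Delay Analysis}
Consider the number of turns that a lane needs to obtain $k$ successes. Let $m_k$ be the expected maximum of $M$ independent copies of this number.

\begin{lemma}
\label{l:delay}
For every choice of lanes and every $0\le d<B$,
\[
\max\left\{\frac{m_1}{B}-\frac1q-3,\ \frac{B-1}{2W}\right\}
\le \E{D}\le \frac{m_B}{B}+2 .
\]
\end{lemma}

\begin{proof}
Start the clock when a block is admitted, say to lane~$1$, and condition on the past. Let $T_i$ be the time at which the block now in lane $i$ is decoded. The other lanes hold earlier blocks, and all remaining earlier blocks are already decoded. Hence the new block is delivered at time $\max_i T_i$. Its packets arrive during $(0,T_1]$, so each of them has a delay satisfying
\begin{equation}
\label{e:D}
\max_i T_i-T_1\le D\le\max_i T_i .
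\end{equation}

Let $G_i$ count the turns of lane $i$ up to its next success. Let $X_i$ count the turns it needs for $B$ successes after skipping its next $d$ turns. Its block is decoded no earlier than turn $G_i$ and no later than turn $d+X_i$. A lane has $B$ turns in each round trip, so its $j$th turn ends within one time unit of $j/B$. Since $d<B$,
\begin{equation}
\label{e:T}
\frac{G_i}{B}-1\le T_i\le\frac{X_i}{B}+2 .
\end{equation}
Different lanes use disjoint sets of future slots, so $\E{\max_i G_i}=m_1$ and $\E{\max_i X_i}=m_B$, while $\E{X_1}=B/q$. Inserting~\eqref{e:T} into~\eqref{e:D} and taking expectations gives the bounds involving $m_1$ and $m_B$.

Finally, the $B$ packets of a block arrive in different slots, and none leaves before the last arrives. On average they wait at least $(B-1)/2$ slots, each of length $1/W$.
\end{proof}

\section{Asymptotic Performance Analysis}
\label{s:asymptotic}

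\subsection{Expected Maxima}
The two estimates we need are standard (see Section~\ref{s:related}), and we include their proofs. Write $\lambda=\ln(1/p)$ and $H_M=1+\frac12+\dots+\frac1M\ge\ln M$.

\begin{lemma}
\label{l:max}
With $c=1/\log_2\frac{2}{1+p}$, we have $m_1\ge H_M/\lambda$ and $m_B\le c\,(B+\log_2M)$.
\end{lemma}

\begin{proof}
Write $m_1$ as the sum of its decreasing tail probabilities, compare with an integral, and substitute $u=1-p^x$:
\begin{equation}
\label{e:int}
m_1=\sum_{n\ge0}\big(1-(1-p^n)^M\big)
\ge\int_0^\infty\big(1-(1-p^x)^M\big)\,dx
=\frac1\lambda\int_0^1\frac{1-u^M}{1-u}\,du=\frac{H_M}{\lambda}.
\end{equation}
Next, $m_B=\E{\max_iX_i}$, where each $X_i$ is a sum of $B$ independent geometric variables. For $1<z<1/p$, Jensen's inequality gives
\begin{equation}
\label{e:jensen}
z^{m_B}\le\E{\max_i z^{X_i}}\le\sum_{i=1}^M\E{z^{X_i}}
=M\Big(\frac{qz}{1-pz}\Big)^B .
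\end{equation}
At $z=2/(1+p)$ the right side is $M2^B$. Now take logarithms.
\end{proof}

\subsection{\srarq\ and \srfec\ Analysis}

\begin{theorem}
\label{t:main}
Fix $p\in(0,1)$ and let $W\to\infty$. For the protocols of Section~\ref{s:protocols}, with any choice of lanes and any $0\le d<B$, the following hold.
\begin{enumerate}
\item If $B\in\Theta(1)$, and in particular for \srarq, then $\E{D}\in\Theta(\log W)$ and $\E{Q}\in\Theta(W\log W)$.
\item If $B\in\Theta(W)$, then $\E{D}\in\Theta(1)$ and $\E{Q}\in\Theta(W)$.
\end{enumerate}
When $d=0$, the throughput is $(1-p)C$ in both cases.
\end{theorem}

\begin{proof}
Lemmas~\ref{l:delay} and~\ref{l:max} give
\begin{equation}
\label{e:all}
\max\left\{\frac{\ln M}{\lambda B}-\frac1q-3,\ \frac{B-1}{2W}\right\}
\le\E{D}\le 2+c+\frac{c\log_2M}{B}.
\end{equation}
As $M=W/B$, both sides are $\Theta(\log W)$ in the first case and $\Theta(1)$ in the second. The claims about throughput and buffer occupancy follow from~\eqref{e:rho} and~\eqref{e:little}.
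\end{proof}

\section{Extensions and Implications}
\label{s:ext}

\subsection{Leading Constants and Block Size}
The sum in~\eqref{e:int} exceeds the integral by at most $1$. For \srarq, Lemma~\ref{l:delay} therefore yields
\[
\E{Q}=\frac{1-p}{\ln(1/p)}\,W\ln W+O(W).
\]
For any fixed $B$, letting $W\to\infty$ and then $z\uparrow1/p$ in~\eqref{e:jensen}, and using $m_B\ge m_1$, gives $m_B\sim(\ln W)/\lambda$. Hence $\E{D}\sim(\ln W)/(\lambda B)$. For bounded $M$, letting $W\to\infty$ and then $z\downarrow1$, and using $m_B\ge B/q$, gives $m_B\sim B/q$. Since $m_B$ is the mean of the transmission count called $N_{\mathrm{ARQ}}$ or $N_{\mathrm{FEC}}$ in~\cite{gt}, this also recovers Theorems~2, 4 and~7 of that paper.

Inequality~\eqref{e:all} covers intermediate block sizes too. The quantities $(\ln M)/B$ and $(\ln W)/B$ differ by less than $1$. In the setting of Theorem~\ref{t:main}, it follows that $\E{Q}\in O(W)$ if and only if $B\in\Omega(\log W)$.

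\subsection{Full Throughput with Delayed Feedback}
For $B>1$, the choice $d=0$ lets the sender stop a block without waiting for feedback. The choice $d=B-1$ respects the feedback delay, but for large blocks its throughput is asymptotic to $qC/(1+q)$. We can avoid both drawbacks by sending the redundancy in advance and applying ARQ to whole blocks.

Group the slots into \emph{frames} of length $n=\lceil(B+B^{2/3})/q\rceil$. A frame carries $n$ coded packets of one block, and the receiver keeps the first $B$ that arrive. At the end of the frame it decodes the block or, if fewer than $B$ arrived, discards them and treats the frame as lost. The \emph{framed protocol} runs \srarq\ on frames with a window of $K=\lceil W/n\rceil+1$ frames. Successive frames in one window position are separated by $(K-1)n\ge W$ slots, so the feedback always arrives in time. Here $Q$ counts all stored packets, and $D$ refers to the packets used in decoding.

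\begin{theorem}
\label{t:frame}
For fixed $p\in(0,1)$ and $B\in\Theta(W)$, the framed protocol has throughput $(1-o(1))(1-p)C$, with $\E{D}\in\Theta(1)$ and $\E{Q}\in\Theta(W)$.
\end{theorem}

\begin{proof}
Frames are lost independently with some probability $p'$. Since $nq\ge B+B^{2/3}$, Chebyshev's inequality gives $p'\le npq/B^{4/3}\to0$. The throughput is thus $(1-p')BC/n\sim qC$.

Apply Lemma~\ref{l:delay} to the frames, with block size $1$, window $K\in O(1)$, loss probability $p'$ and time unit $Kn/W\in O(1)$. Bounding a maximum by a sum, the mean wait of a decoded block is at most
\[
\frac{Kn}{W}\Big(\frac{K}{1-p'}+2\Big)\in O(1).
\]
A packet waits at most $n/W\in O(1)$ more for its own frame to end. The bound $\E{D}\ge(B-1)/(2W)$ holds as before, so $\E{D}\in\Theta(1)$. By Little's law, packets of successful frames contribute $\Theta(W)$ to $\E{Q}$. Packets of lost frames contribute at most $B$.
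\end{proof}

\subsection{Dependence on the Schedule}
In~\cite[Algorithm~2]{gt}, a time-out triggers a coded packet of the same block, but an ACK triggers a packet of the \emph{newest} block. The sender opens another block once the newest has $B$ packets acknowledged or pending. A block therefore gives up a window position with every success. We take the first window to contain $B$ packets of each of the first $M$ blocks, in order.

\begin{theorem}
\label{t:code}
For fixed $p\in(0,1)$, this schedule has $\E{Q}\in\Theta(W\log W)$ for every block size $B\le W$, even with an ideal code.
\end{theorem}

\begin{proof}
Label the transmissions that are not caused by time-outs $1,2,3,\dots$ in order. Give a transmission caused by a time-out the label of the lost packet. The labels then evolve exactly as the sequence numbers of \srarq\ under the same losses. Block $b$ owns the labels $(b-1)B+1,\dots,bB$. Each label is received only once, so the block is decoded when all of its labels have been received.

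Consequently, when \srarq\ has delivered $a$ packets, this protocol has delivered $B\lfloor a/B\rfloor$. Both have received the same number of packets, so at all times
\[
Q_{\mathrm{ARQ}}\le Q\le Q_{\mathrm{ARQ}}+B-1 .
\]
The claim follows from the first part of Theorem~\ref{t:main}.
\end{proof}

\subsection{Consequences for Protocol Design}
Table~\ref{t:summary} collects the results. Large blocks alone do not remove the factor $\log W$. In both schedules that do remove it, a block can have more packets in flight than the receiver still needs.

\begin{table}[ht]
\caption{Scaling with Fixed Loss Rate, Ideal Coding and Reliable Feedback}
\label{t:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Protocol & Throughput & Buffer & Delay\\
\hline\hline
\srarq & $qC$ & $\Theta(W\log W)$ & $\Theta(\log W)$\\ \hline
\srfec, $B\in\Theta(1)$, $d=0$ & $qC$ & $\Theta(W\log W)$ & $\Theta(\log W)$\\ \hline
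\srfec, $B\in\Theta(W)$, $d=0$ & $qC$ & $\Theta(W)$ & $\Theta(1)$\\ \hline
\srfec, $B\in\Theta(W)$, $d=B-1$ & $\sim qC/(1+q)$ & $\Theta(W)$ & $\Theta(1)$\\ \hline
Framed, $B\in\Theta(W)$ & $\sim qC$ & $\Theta(W)$ & $\Theta(1)$\\ \hline
Algorithm~2 of~\cite{gt}, $B\le W$ & $qC$ & $\Theta(W\log W)$ & $\Theta(\log W)$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\label{s:related}

The scaling laws are due to Ghaderi and Towsley~\cite{gt}, and we know of no other proof that covers all three. Their paper also discusses header overhead, lost ACKs and dependent coded packets, which we do not revisit. Several ingredients of our argument have appeared before.

\noindent\textbf{Selective Repeat ARQ:}
Rosberg and Shacham~\cite{rosberg} derived the distributions of the re-sequencing delay and buffer occupancy. De Turck and Wittevrongel~\cite{turck} gave exact and large-deviations analyses for correlated losses. The observation that a packet waits only for the window outstanding at its first transmission is familiar in this literature. In particular, it underlies the Markov analysis of Rossi, Badia and Zorzi~\cite{rossi}, which is the closest precedent for Lemma~\ref{l:delay}. Viewing selective repeat as parallel stop-and-wait protocols is also known~\cite{shikama}. Our step is to replace the exact analysis by the bounds~\eqref{e:T}, which do not depend on the state of the window and hold for every block size.

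\noindent\textbf{Expected Maxima:}
The harmonic bounds on $m_1$ appear in Eisenberg~\cite{eisenberg} and in Xie and Weber~\cite[Corollary~1]{xie}, who also treat negative binomial maxima. Inequality~\eqref{e:jensen} is the usual exponential moment bound for a maximum~\cite[Section~2.5]{blm}. Swapna, Eryilmaz and Shroff~\cite{swapna} found a logarithmic block size threshold for broadcast throughput, with the number of receivers in the role of $M$.

\noindent\textbf{Coded Selective Repeat:}
Combining advance redundancy with retransmission, as our framed protocol does, is the classical idea of hybrid ARQ. Cloud, Leith and M\'edard~\cite{cloud} study a more refined scheme of this kind. They obtain lower bounds on its in-order delay by limiting the number of earlier blocks that can obstruct delivery.

\section{Conclusion}
\label{s:conc}

When blocks keep their window positions until they are decoded, a new block waits for $W/B$ blocks, each lacking between one and $B$ packets. Under independent losses, this fact and two elementary estimates give the buffer and delay laws of \srarq\ and \srfec\ together. A natural next question is how far the same bounds extend to bursty losses, where the lanes are no longer independent.

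\end{document}
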